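\documentclass{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\def\cX{\mathcal X}
\def\cY{\mathcal Y}
\def\mfg{\mathfrak g}
\def\mfh{\mathfrak h}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\hf}{\hat f}
\DeclareMathOperator{\spn}{span}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}

\title[Hereditary Minimax Structure]{A Classification of Nonplanar Analytic Blackwell Games with Hereditary Minimax Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The order of play in Blackwell's vector-valued game is irrelevant when every scalar projection of the payoff has a saddle point. This manuscript determines all games in which this holds under all compact convex restrictions of the players. The action sets are assumed finite-dimensional, open and convex, and the payoff real-analytic and not confined to a plane. There are exactly four families, and the list fails in the plane. Only one family, von Neumann's ratios of biaffine maps, can contain a $2\times2$ subgame with affinely independent payoffs. Consequently, weighted independent randomization is the only analytic extension of a nondegenerate finite game to the simplices with this property. For $C^1$ payoffs, the ratio form is shown to be necessary when both action sets have dimension at least two and every $2\times 2$ subgame has affinely independent payoffs.
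\end{abstract}

\maketitle

\section{Introduction.}

Two players repeatedly choose $x_t\in\cX$ and $y_t\in\cY$, producing vectors $f(x_t,y_t)\in\R^d$. In the game of Blackwell~\cite{blackwell}, the first steers the running average toward a target set, and the second resists. Telgarsky~\cite{telgarsky} isolated the condition under which it does not matter who moves first. If each scalar game $\ip{f}{\lambda}$ has a saddle point, which he called the \emph{minimax property}, then every target is approachable by one player or avoidable by the other. If some scalar game has a duality gap, then some halfspace is neither.

Which games have the minimax property? The examples in \cite[Appendix D]{telgarsky} are those to which the theorem of Sion~\cite{sion} applies in every direction. In practice the property is obtained by letting the players randomize independently, which makes $f$ biaffine. Is there any other way to obtain it?

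Without a further requirement there is nothing to classify. For every $f$, the enlarged game $((s,x),(t,y))\mapsto st\,f(x,y)$ has a saddle point at $s=t=0$ in all directions. The theorems of von Neumann and Sion give more than this: their conclusions survive when the players are restricted to compact convex subsets. Call the minimax property \emph{hereditary} when it survives all such restrictions. The main results are as follows; throughout, action sets are convex and finite-dimensional.

\begin{itemize}
\item Let the action sets be open, and let $f$ be analytic with values not contained in a plane. Then $f$ has the hereditary minimax property iff it is a \emph{ratio game}, a \emph{contest}, a \emph{hybrid}, or a \emph{slide} (Theorem~\ref{thm:main}). The first three have the forms
\[
\frac{B(x,y)}{\beta(x,y)},\qquad
\frac{a(x)+b(y)}{\alpha(x)+\beta(y)},\qquad
\frac{A(x)+w(x)b(y)}{\alpha(x)+w(x)\beta(y)}.
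\]
The first is a quotient of biaffine maps, up to relabeling a one-dimensional player. The ingredients of the second are arbitrary, and those of the third are affine in $x$. In a slide, one player can only move the payoff along lines through a fixed point. No genericity or rank condition is assumed. Under the same assumptions, these are exactly the games in which every target is approachable or avoidable in every compact convex subgame (Theorem~\ref{thm:approach}).

\item Take a finite game with a noncollinear row, a noncollinear column, and one $2\times2$ subgame whose payoffs are affinely independent. Its only analytic extensions to the simplices with the hereditary minimax property are its mixed extensions, with a positive weight on each outcome (Theorem~\ref{thm:mixed}). Thus independent randomization can be derived from minimax structure. If all $2\times2$ subgames have affinely independent payoffs and both players have at least two dimensions, one continuous derivative is enough to force the ratio form (Theorem~\ref{thm:c1}).
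\end{itemize}

The minimax theorem for ratios of bilinear forms is due to von Neumann~\cite{vonneumann}. Contests have saddle points for the reason found by Shapley~\cite{shapley}: all their $2\times2$ subgames do. Much later work weakens the hypotheses of the scalar theorem; see Kindler and Trost~\cite{kindler} and Greco and Horvath~\cite{greco}. In the converse direction, Gurvich~\cite{gurvich} characterized the finite game forms that have saddle points for all utilities. A recent preprint \cite[Section 7]{inverse} takes independent mixing as given, and characterizes the evaluations of lotteries for which minimax holds. Here the evaluations are linear, and the unknown is the rule by which actions are combined.

The proof passes through projective geometry. Minimax structure turns out to force one of two things: each player moves the payoff along straight lines, or the four payoffs of every $2\times2$ subgame are coplanar. Maps of the first kind were studied by P\'ales~\cite{pales}. Surfaces of the second kind were classified by Degen~\cite{degen}; see also Bobenko, Pottmann and R\"orig~\cite{bpr}. The contribution here is to derive this alternative from the game, and then to decide which maps of each kind really have minimax structure.

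Section~\ref{sec:background} gives definitions. Section~\ref{sec:forcing} treats the single-play game and proves the classification. Section~\ref{sec:approach} transfers it to the repeated game, and Section~\ref{sec:random} concerns randomization. The appendices contain examples and one geometric lemma.

\section{Background.}
\label{sec:background}

Let $\cX\subseteq\R^m$ and $\cY\subseteq\R^n$ be nonempty, open and convex, and let $f:\cX\times\cY\to\R^d$. For $\lambda\in\R^d$, write $F:=\ip{f}{\lambda}$; the $\cX$-player minimizes $F$. Subscripts $u\in\R^m$ and $v\in\R^n$ denote directional derivatives in $x$ and in $y$.

\begin{definition}
A \emph{convex subgame} is the restriction of $f$ to $X\times Y$, where $X\subseteq\cX$ and $Y\subseteq\cY$ are nonempty, compact and convex. A continuous $f$ has the \emph{hereditary minimax property} when, for every convex subgame and every $\lambda$,
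\[
\min_{x\in X}\max_{y\in Y}F(x,y)=\max_{y\in Y}\min_{x\in X}F(x,y).
\]
\end{definition}

Since $\lambda$ may be negated, this property is symmetric in the players.

\begin{definition}
\label{def:families}
The four families are as follows, with the players exchanged if necessary.
\begin{enumerate}
\item A \emph{ratio game} has
\[
f(x,y)=\frac{B(\xi(x),\eta(y))}{\beta(\xi(x),\eta(y))},
\]
where $B,\beta$ are biaffine and the denominator is positive. Each of $\xi,\eta$ is either the identity or a continuous real-valued function.

\item A \emph{contest} has
\[
f(x,y)=\frac{a(x)+b(y)}{\alpha(x)+\beta(y)}
\]
with positive denominator on a dense open subset of $\cX\times\cY$. Here $a,\alpha$ and $b,\beta$ are analytic on dense open subsets of $\cX$ and $\cY$.

\item A \emph{hybrid} has
\[
f(x,y)=\frac{A(x)+w(x)b(y)}{\alpha(x)+w(x)\beta(y)},
\]
where $A,\alpha,w$ are affine, $b,\beta$ are continuous, and the denominator is positive.

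\item A \emph{slide} has a vector $z\in\R^d$ with one of two properties.
\begin{itemize}
\item (\emph{Finite center.}) For all $p,q\in\cX$, one of the points $z$, $f(p,y)$, $f(q,y)$ lies in the closed segment joining the other two, and the same one does so for all $y$.
\item (\emph{Center at infinity.}) For all $p,q\in\cX$, the difference $f(q,y)-f(p,y)$ lies in $\R_{\ge0}z$ for all $y$, or in $\R_{\le0}z$ for all $y$.
\end{itemize}
\end{enumerate}
\end{definition}

In a contest with $\alpha,\beta>0$, the players propose the points $a/\alpha$ and $b/\beta$, and the payoff is their average with weights $\alpha$ and $\beta$. The exceptional set in the definition allows, for instance, a weight to become infinite.

\begin{definition}
A map on a convex set is \emph{straight} if it sends every segment into a line, and \emph{collinear} if its whole image lies in a line. The $\cX$-player is straight (collinear) if every $f(\cdot,y)$ is, and similarly for $\cY$. \emph{Bent} means not straight. A \emph{quadrilateral} consists of the payoffs $f(p,r)$, $f(p,s)$, $f(q,r)$, $f(q,s)$. It is \emph{skew} if they are affinely independent, and \emph{flat} otherwise. The game is \emph{planar} if its image lies in an affine plane.
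\end{definition}

Write $\hf:=(f,1)\in\R^{d+1}$. Each function $F-c$ is $\Lambda\hf$ for a linear functional $\Lambda$. Points and lines of projective space are identified with subspaces of $\R^{d+1}$ of dimensions one and two. Recall that a family of projective lines which meet in pairs is concurrent or coplanar.

A statement holds \emph{generically} if it holds off the zero set of a nonzero analytic function. For analytic $f$, two principles will be used freely. A linear dependence which holds on an open set holds everywhere, and a linear independence which holds at one point holds generically.

\section{Forcing Games.}
\label{sec:forcing}

\begin{theorem}
\label{thm:main}
Let $f$ be real-analytic and not planar. Then $f$ has the hereditary minimax property iff it is a ratio game, a contest, a hybrid, or a slide.
\end{theorem}

Throughout this section $f$ is analytic.

\subsection{Sufficient Conditions for Minimax Structure.}

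\begin{proposition}
\label{prop:sufficient}
Every analytic game in one of the four families has the hereditary minimax property.
\end{proposition}

\begin{proof}
Fix a convex subgame $X\times Y$ and a direction $\lambda$. In a ratio game, $\xi(X)$ and $\eta(Y)$ are compact and convex, and $F$ is both quasiconvex and quasiconcave in each of $\xi,\eta$. Sion's theorem~\cite{sion} gives the minimax equality for every continuous quasiconvex-quasiconcave function on such sets.

For the other families, suppose the two values differ. Take $c$ strictly between them, and write $F-c=\Lambda\hf$. The relatively open sets $U_x:=\{y\in Y:F(x,y)<c\}$, for $x\in X$, cover $Y$. It suffices for a contradiction to find $x$ with $U_x=Y$. In the language of \cite{telgarsky}, a 2-forcible halfspace must be shown to be 1-forcible. By compactness, this holds whenever the $U_x$ are nested.

In a hybrid, $F-c$ has the sign of $\Lambda(A(x),\alpha(x))+w(x)t$, where $t=\Lambda(b(y),\beta(y))$. This expression is biaffine in $(x,t)$, and $t$ ranges over a compact interval. Sion's theorem provides the required $x$.

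In a contest, suppose two sets $U_p,U_q$ are not nested. After lowering $c$ slightly, there are $r,s$ with
\[
F(p,r),\,F(q,s)\;>\;c\;>\;F(p,s),\,F(q,r).
\]
These inequalities persist under perturbation, so the contest formula may be assumed to hold at all four points. There $F-c$ has the sign of a function of $x$ plus a function of $y$. Such a function has the same sum over both diagonals, a contradiction.

In a slide with center at infinity, any two functions $F(x,\cdot)$ are pointwise ordered, so the $U_x$ are nested. For a finite center, translate so that $z=0$, and take $c\neq0$. For any $p,q$, either one of $F(p,\cdot),F(q,\cdot)$ lies between $0$ and the other throughout $\cY$, or their product is nonpositive throughout $\cY$.

If $c<0$, any two $U_x$ are therefore nested or disjoint. The maximal members of a finite subcover partition the connected set $Y$, so one of them is $Y$. If $c>0$, the $U_x$ are nested unless some $p,q\in X$ have $F(p,\cdot)F(q,\cdot)\le0$ with neither factor identically zero. By analyticity this product is negative at some $y\in\cY$, and $F(\cdot,y)$ changes sign at an isolated zero $x\in(p,q)$. Points $p',q'$ close to $x$ on opposite sides must satisfy $F(p',\cdot)F(q',\cdot)\le0$. In the limit $F(x,\cdot)=0$, so $U_x=Y$.
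\end{proof}

\subsection{Necessary Conditions for Minimax Structure.}

For the rest of this section, $f$ is nonplanar and has the hereditary minimax property. A game which ignores one player is a slide, so $f$ may be assumed to depend on both variables.

The minimax property enters only through the next lemma. It is a first-order condition for a max-min problem; compare the differential criterion of Mosconi~\cite{mosconi} for functions concave in one variable. Its proof needs only that $f$ be $C^1$.

\begin{lemma}
\label{lem:wall}
Suppose $p\neq q$, $F(p,y)=F(q,y)=c$, and $F(\cdot,y)\neq c$ on $(p,q)$. Then for every $v$,
\begin{equation}
\label{eq:sign}
F_v(p,y)\,F_v(q,y)\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. Negating $\lambda$ and $v$ as needed, $F(\cdot,y)>c$ on $(p,q)$ and $F_v(p,y)<0<F_v(q,y)$. Choose $p',q'\in(p,q)$ near $p,q$, and then a short segment $J=[y-\epsilon v,y+\epsilon v]$, so that
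\[
F_v<0\text{ on }[p,p']\times J,\qquad F>c\text{ on }[p',q']\times J,\qquad F_v>0\text{ on }[q',q]\times J.
\]
Against every $x\in[p,q]$, an endpoint of $J$ yields $F>c$. Against every point of $J$, one of $p,q$ yields $F\le c$. So the subgame $[p,q]\times J$ has a duality gap.
\end{proof}

The lemma applies on both sides of the level $c$, so its conclusion can be chained along a line.

\begin{lemma}
\label{lem:chain}
Suppose $p\ne q$ and $F(p,y)=F(q,y)$, and set $u:=q-p$. Then \eqref{eq:sign} holds for all $v$ in each of the following cases:
\begin{enumerate}
\item $F_u(p,y)$ and $F_u(q,y)$ are both nonzero;
\item the $\cX$-player is bent, and $f(p,y)\neq f(q,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose the product is negative. On a segment slightly longer than $[p,q]$, the analytic function $F_v(\cdot,y)$ has finitely many zeros. Choose a level $c$ near $F(p,y)$ which $F(\cdot,y)$ does not take at these zeros. The equation $F(\cdot,y)=c$ has finitely many solutions on the segment, including one near $p$ and one near $q$. At two consecutive solutions $F_v$ has opposite signs, contradicting Lemma~\ref{lem:wall}.

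(2) For generic $(p,q,y)$, the vector $f_u(p,y)$ and the chord $f(q,y)-f(p,y)$ are independent. Otherwise the image of every segment would lie on each of its tangent lines, and the player would be straight. The same holds for $f_u(q,y)$. For such triples, (1) applies to a dense set of $\lambda$ orthogonal to the chord. The claim follows by continuity, first in $\lambda$ and then in $(p,q,y)$.
\end{proof}

This gives the central alternative.

\begin{proposition}
\label{prop:flat}
If either player is bent, then every quadrilateral is flat.
\end{proposition}

\begin{proof}
Suppose the $\cX$-player is bent. By Lemma~\ref{lem:chain}(2), for all $p,q,y,v$,
\begin{equation}
\label{eq:dependent}
\hf(p,y),\quad \hf(q,y),\quad \hf_v(p,y),\quad \hf_v(q,y)\qquad\text{are linearly dependent,}
\end{equation}
since otherwise some $\Lambda$ takes the values $0,0,1,-1$ on them.

A given quadrilateral lies in the restriction of $f$ to a product of open segments $I\times J$, so treat $x,y$ as real variables. It may be assumed that this restriction is nonplanar. If all curves $f(x,J)$ are straight, then \eqref{eq:dependent} says that any two are coplanar, and the quadrilateral is flat. Otherwise the $\cY$-player is bent too, so \eqref{eq:dependent} also holds with the players exchanged. The same argument then settles the case where all curves $f(I,y)$ are straight. It remains to treat the case where both families of curves are generically bent.

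Fix a generic $y$. By \eqref{eq:dependent}, the tangent lines $\spn\{\hf(x,y),\partial_y\hf(x,y)\}$ meet in pairs as $x$ varies. Suppose they were coplanar for an interval of $y$. Their plane would be spanned by three vectors $\hf(x_i,y)$ and would contain their derivatives. It would then be locally constant, making the restriction planar. So for generic $y$ the lines pass through a unique point $e(y)$, which can be taken analytic on a small interval. With the symmetric statement, on a small rectangle,
\[
\partial_y\hf=\mu\hf+\nu\,e(y),\qquad \partial_x\hf=\mu'\hf+\nu'e'(x),
\]
where neither $e$ nor $e'$ is parallel to $\hf$. The vectors $\hf,e,e'$ are generically independent. Otherwise $\partial_x\hf\in\spn\{\hf,e(y)\}$, which makes $f(I,y)$ straight.

Equating the coefficients of $\hf$ in the two mixed derivatives gives $\partial_x\mu=\partial_y\mu'$. Choose $\rho>0$ with $d\log\rho=\mu'dx+\mu\,dy$, and set $g:=\hf/\rho$. Then $\partial_yg\in\R e(y)$ and $\partial_xg\in\R e'(x)$. The mixed derivative of $g$ lies in both spaces, so it vanishes. Hence $g(p,r)+g(q,s)=g(p,s)+g(q,r)$ on the small rectangle. Its quadrilaterals are flat, and by analyticity so are all those of $I\times J$.
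\end{proof}

\subsection{Games with a Skew Quadrilateral.}

A straight analytic map which is not collinear is a quotient of affine maps; this is Lemma~\ref{lem:straight} in Appendix~\ref{sec:geometry}. Suppose the $\cY$-player is straight but not collinear. For generic $x$, that lemma provides an affine map $N(x):\R^n\to\R^{d+1}$, locally analytic in $x$, such that $N(x)(y)$ is a nonzero multiple of $\hf(x,y)$ for all $y\in\cY$. The next lemma recognizes ratio games from $N$. It does not use the minimax property.

\begin{lemma}
\label{lem:ratio}
Let $N\not\equiv0$ be a straight analytic map from a ball $U\subseteq\cX$ to the space of affine maps $\R^n\to\R^{d+1}$. If $N(x)(y)\in\R\hf(x,y)$ on $U\times\cY$, then $f$ is a ratio game.
\end{lemma}

\begin{proof}
If $N$ is not collinear, then by Lemma~\ref{lem:straight} it can be rescaled to be affine in $x$. Set $\hat B(x,y):=N(x)(y)$, and let $\beta$ be its last coordinate. By analyticity, $\hat B=\beta\hf$ on $\cX\times\cY$. For generic $y_1$, Lemma~\ref{lem:straight}(1) shows that $\beta(\cdot,y_1)$ has no zero in $\cX$, so it may be taken positive.

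If $N$ is collinear, its values are affine combinations of two of them, $N_1$ and $N_2$. Since $f$ depends on $x$, there is $y_1$ with $N_1(y_1),N_2(y_1)$ independent. Their span contains $\hf(x,y_1)$ for $x\in U$, and hence for all $x\in\cX$. Write $\hf(x,y_1)=\xi_1(x)N_1(y_1)+\xi_2(x)N_2(y_1)$, and set
\[
\hat B(x,y):=\xi_1(x)N_1(y)+\xi_2(x)N_2(y).
\]
On $U$ this is a multiple of $N(x)(y)$, so again $\hat B=\beta\hf$ everywhere. Here $\beta(\cdot,y_1)=1$. This confines $(\xi_1,\xi_2)$ to an affine line, so it is an affine function of one real-valued function of $x$.

In both cases, Lemma~\ref{lem:straight}(1) shows that $\beta(x,\cdot)$ has no zero for generic $x$, so it is positive. By continuity $\beta(x,\cdot)\ge0$ for every $x$. An affine function which is nonnegative on the open set $\cY$ and positive at $y_1$ is positive on $\cY$.
\end{proof}

\begin{proposition}
\label{prop:skew}
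If some quadrilateral is skew, then $f$ is a ratio game.
\end{proposition}

\begin{proof}
Generic quadrilaterals are skew, and both players are straight by Proposition~\ref{prop:flat}.

Suppose first that some player, say $\cY$, is not collinear. Take $N$ as above on a ball $U$, generic $p,q\in U$, and $x\in[p,q]$. Whenever $N(p)(y)$ and $N(q)(y)$ are independent, straightness gives
\begin{equation}
\label{eq:combination}
N(x)(y)=\mu(y)\,N(p)(y)+\nu(y)\,N(q)(y).
\end{equation}
Let $r,s$ make the quadrilateral on $p,q,r,s$ skew. Compare \eqref{eq:combination} at $(r+s)/2$ with the average of its instances at $r$ and $s$. The four vectors involved are independent, so $\mu(r)=\mu(s)$ and $\nu(r)=\nu(s)$. Hence $N(x)\in\spn\{N(p),N(q)\}$. Normalize so that $N(x)(y_1)=\hf(x,y_1)$ at a fixed $y_1$. Then $\mu+\nu=1$, so $N$ is straight, and Lemma~\ref{lem:ratio} applies.

Now suppose both players are collinear; this case is the classical construction of a doubly ruled quadric. Choose $x_1,x_2,x_3$ and $y_1,y_2,y_3$ so that all their quadrilaterals are skew, and set $L_j:=\spn\hf(\cX,y_j)$. For each $x$, the vectors $\hf(x,y_1)\in L_1$ and $\hf(x,y_2)\in L_2$ are independent, so their span contains $\hf(x,\cY)$. Thus $L_3\subseteq L_1\oplus L_2$ is the graph of an isomorphism $T:L_1\to L_2$. Put $\xi(x):=\hf(x,y_1)$. Since $\hf(x,y_3)\in L_3$, the vector $\hf(x,y_2)$ is parallel to $T\xi(x)$. Therefore
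\[
\hf(x,y)=\eta_1(x,y)\,\xi(x)+\eta_2(x,y)\,T\xi(x),\qquad \eta(x,y)\in\R^2\setminus\{0\}.
\]
Likewise $\hf(x,y)\in\spn\{\hf(x_1,y),\hf(x_2,y)\}$. If $\xi(x)=\mu\xi(x_1)+\nu\xi(x_2)$, this says that $\mu\eta(x,y)\in\R\eta(x_1,y)$ and $\nu\eta(x,y)\in\R\eta(x_2,y)$. At $x=x_3$ both $\mu$ and $\nu$ are nonzero. It follows that every $\eta(x,y)$ is parallel to $\eta(y):=\eta(x_1,y)$.

So the bilinear expression $\eta_1(y)\xi(x)+\eta_2(y)T\xi(x)$ is a nonzero multiple of $\hf(x,y)$. Its last coordinate never vanishes, and equals $1$ when $x=x_1$, so it is positive. Each of $\xi,\eta$ takes values in an affine line, and thus $f$ is a ratio game.
\end{proof}

\subsection{Flat Quadrilaterals without a Collinear Player.}

For surfaces, the local part of the following lemma is the theorem of Degen~\cite{degen}. The argument by centers of perspectivity follows Bobenko, Pottmann and R\"orig~\cite[Theorem 2.4]{bpr}.

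\begin{lemma}
\label{lem:translation}
Suppose every quadrilateral is flat and neither player is collinear. Then there are $\R^{d+1}$-valued maps $\hat a$ and $\hat b$, quotients of analytic maps by nonzero analytic functions on $\cX$ and $\cY$ respectively, such that
\begin{equation}
\label{eq:translation}
\hat a(x)+\hat b(y)=k(x,y)\,\hf(x,y),\qquad k\not\equiv0 .
\end{equation}
Neither $\hat a$ nor $\hat b$ is collinear on any ball.
\end{lemma}

\begin{proof}
For generic $x$, the set $\hf(x,\cY)$ spans at least three dimensions. Since $f$ is nonplanar, $\hf(x,\cY)\cup\hf(x',\cY)$ spans at least four for generic $(x,x')$. As $y$ varies, the lines $\spn\{\hf(x,y),\hf(x',y)\}$ meet in pairs and are not coplanar. So they have a unique common point $e(x,x')$.

Fix a generic $x_0$, and set $g:=\hf(x_0,\cdot)$ and $e(x):=e(x_0,x)$. On suitable balls $U,V$, the vector $\hf(x,y)$ is proportional to $g(y)+\sigma(x,y)e(x)$, with $e$ and $\sigma$ analytic and nowhere zero. For generic $x,x'\in U$, the space $E:=\spn\{e(x),e(x')\}$ has dimension two, since the $\cX$-player is not collinear. For generic $y$,
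\[
e(x,x')=\mu(y)\big(g(y)+\sigma(x,y)e(x)\big)+\mu'(y)\big(g(y)+\sigma(x',y)e(x')\big).
\]
Modulo $E$, the set $g(V)$ spans at least two dimensions, while the left side is constant. Hence $e(x,x')\in E$ and $\mu'=-\mu$. Then $\sigma(x,y)/\sigma(x',y)$ does not depend on $y$, so $\sigma=\sigma_1(x)\sigma_2(y)$. The maps $\hat a:=\sigma_1e$ and $\hat b:=g/\sigma_2$ satisfy \eqref{eq:translation} on $U\times V$.

To extend them, fix generic $x_1,x_2\in U$. For $y\in V$,
\[
\hat a(x_1)-\hat a(x_2)=k(x_1,y)\hf(x_1,y)-k(x_2,y)\hf(x_2,y).
\]
Solving this linear system expresses $k(x_1,y)$ as an analytic function on $\cY$ divided by the Gram determinant of $\hf(x_1,y),\hf(x_2,y)$. This extends $\hat b=k(x_1,\cdot)\hf(x_1,\cdot)-\hat a(x_1)$. Extend $\hat a$ in the same way, and let $k$ be the last coordinate of $\hat a+\hat b$. Then \eqref{eq:translation} persists by analyticity. If $\hat a$ or $\hat b$ were collinear on a ball, the corresponding player would be collinear.
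\end{proof}

Not every map of the form \eqref{eq:translation} has minimax structure. What matters is the sign of $k$.

\begin{proposition}
\label{prop:contest}
If every quadrilateral is flat and neither player is collinear, then $f$ is a contest, a hybrid, or a ratio game.
\end{proposition}

\begin{proof}
First, if the $\cX$-player is bent, then
\begin{equation}
\label{eq:ksign}
k(p,y)\,k(q,y)>0\quad\text{for generic }(p,q,y).
\end{equation}
Indeed, for generic $(y,v)$ the vector $\hat b_v(y)$ is nonzero. It cannot lie on all three sides of a triangle with vertices in $f(\cX,y)$. So generically some $\Lambda$ vanishes on $\hf(p,y)$ and $\hf(q,y)$ and has $\Lambda\hat b_v(y)=1$. Differentiating \eqref{eq:translation} gives $\Lambda\hf_v=1/k$ at both points, and Lemma~\ref{lem:chain}(2) gives \eqref{eq:ksign}.

Second, if the $\cX$-player is straight, then
\begin{equation}
\label{eq:aaffine}
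\hat a=\hat A/w\quad\text{with $\hat A$ and $w$ affine.}
\end{equation}
By Lemma~\ref{lem:straight}, it suffices to show that $\hat a$ is straight on a ball. Suppose three points of a segment have affinely independent images under $\hat a$. For every $y$, these images become linearly dependent when translated by $\hat b(y)$. So their affine plane $P$ contains the image of $-\hat b$. As $\hat b$ is not collinear, $P$ is the affine hull of that image. The same applies to all nearby triples, so $\hat a$ takes values in $P$. Then all $\hat a+\hat b$ lie in one two-dimensional subspace, contradicting nonplanarity.

Both statements also hold with the players exchanged. If both players are bent, then $k$ has a single generic sign by \eqref{eq:ksign}. Negating $\hat a,\hat b$ if necessary, $f$ is a contest. If both are straight, write $\hat b=\hat C/w'$ as in \eqref{eq:aaffine}, and apply Lemma~\ref{lem:ratio} to $N(x)(y):=w'(y)\hat A(x)+w(x)\hat C(y)$.

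Finally, let the $\cX$-player be straight and the $\cY$-player bent. For generic $y$ and all $x$,
\begin{equation}
\label{eq:hybrid}
\hat A(x)+w(x)\hat b(y)=\gamma(x,y)\,\hf(x,y),
\end{equation}
where $\gamma=wk$ is affine in $x$. For generic $y$, the function $\gamma(\cdot,y)$ has no zero, by Lemma~\ref{lem:straight}(1). Its sign does not depend on the generic $y$, by \eqref{eq:ksign} for the $\cY$-player. Take it positive. If $w$ has no zero in $\cX$, then $k$ has a single generic sign, and $f$ is a contest.

Otherwise $w$ changes sign in $\cX$, and it remains to extend $\hat b$ continuously. Let generic $y_j$ tend to an arbitrary $y\in\cY$. If $\hat b(y_j)$ were unbounded, dividing \eqref{eq:hybrid} by its norm would give, along a subsequence,
\[
w(x)\,b_\infty=\gamma_\infty(x)\hf(x,y),\qquad \|b_\infty\|=1,\quad \gamma_\infty\ge0.
\]
As $w$ changes sign, the last coordinate forces $\gamma_\infty=0$, and so $b_\infty=0$, which is absurd. Hence $\hat b(y_j)$ has limit points. Each satisfies \eqref{eq:hybrid} at $y$ with $\gamma\ge0$. This $\gamma$ is not identically zero, since $\hat a$ is not constant, so it is positive on $\cX$. If $b\ne b'$ were two limit points, subtraction would make $\hf(x,y)$ parallel to $b-b'$ for generic $x$. Then $\hat a(x)+b$ would be parallel to $b-b'$ too, and $\hat a$ would be collinear. So the limit is unique, $\hat b$ extends continuously, and \eqref{eq:hybrid} exhibits a hybrid.
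\end{proof}

\subsection{Flat Quadrilaterals with a Collinear Player.}

A collinear player can reach the same payoff by different actions. Minimax structure forces such actions to be duplicates.

\begin{lemma}
\label{lem:ties}
Let the $\cX$-player be collinear, and suppose $f(p,y)=f(q,y)$ with $u:=q-p\neq0$. Suppose also that $f_u(p,y)\ne0$, and that $f_u(q,y),f_v(q,y)$ are independent for some $v$. Then $f(p,\cdot)=f(q,\cdot)$.
\end{lemma}

\begin{proof}
Apply the implicit function theorem to a coordinate on the line containing $f(\cX,y')$. For $y'$ near $y$, it gives $q'=q+t(y')u$ with $t(y)=0$ and $f(q',y')=f(p,y')$. Differentiating,
\[
f_v(p,y')=f_v(q',y')+t_v(y')\,f_u(q',y').
\]
Lemma~\ref{lem:chain}(1) applies to $p,q',y'$ for a dense set of $\lambda\in\R^d$, so $f_v(p,y')$ and $f_v(q',y')$ are dependent. For a dense set of $v$, the vectors $f_v(q',y')$ and $f_u(q',y')$ are independent, and hence $t_v(y')=0$. So $t$ vanishes near $y$, and analyticity finishes the proof.
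\end{proof}

\begin{proposition}
\label{prop:slide}
If every quadrilateral is flat and some player is collinear, then $f$ is a slide or a ratio game.
\end{proposition}

\begin{proof}
Let the $\cX$-player be collinear. For generic $y$, the lines $\spn\hf(\cX,y)$ meet in pairs. They are not coplanar, so they share a point $e$. After translating the payoffs, either $e=(0,1)$, the \emph{finite case}, or $e=(z,0)$.

Let $\pi$ be the quotient map modulo $e$, and fix $x_0$ with $b:=\pi\hf(x_0,\cdot)\not\equiv0$. Wherever $b(y)\ne0$, every $\pi\hf(x,y)$ is a multiple of $b(y)$. By nonplanarity, $b(\cY)$ spans at least three dimensions. Call $y$ \emph{good} if $b(y)$ and $b_v(y)$ are independent for some $v$; generic $y$ are good. If $y$ is good and $\pi\hf(x,y)\neq0$, then $\hf_v(x,y)\notin\spn\{\hf(x,y),e\}$ for that $v$. At such points, the hypotheses on derivatives in Lemma~\ref{lem:ties} reduce to $f_u\neq0$ at both actions.

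The slide condition is closed, so it suffices to verify it for a dense set of pairs $(p,q)$, and for each pair on a dense set of $y$. Write $u:=q-p$.

\emph{Case 1: the $\cY$-player is straight.}
Take $N(x)$ as before Lemma~\ref{lem:ratio}, and $M:=N(x_0)$. Regard these as linear maps of $(y,1)$. The map $\pi M$ has rank at least three, and $\pi N(x)$ is pointwise parallel to it. So $\pi N(x)$ is a scalar multiple of $\pi M$. After rescaling, for generic $x$,
\[
N(x)(y)=M(y)+s(x)(y)\,e=\beta(x,y)\hf(x,y),
\]
where $s(x)$ is an affine function depending analytically on $x$, and $\beta(x,\cdot)$ has no zero in $\cY$. If $s$ is straight on some ball, Lemma~\ref{lem:ratio} shows that $f$ is a ratio game.

Otherwise, for a dense set of $(p,q)$, the function $\delta:=s(q)-s(p)$ is nonzero, and neither $s_u(p)$ nor $s_u(q)$ is a multiple of it. Indeed, if $s_u(p)\in\R\delta$ on an open set of pairs, then moving $p$ toward $q$ shows that $s$ sends an open set of segments into lines. It would then be straight on a ball.

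For such a pair, $\delta$ has no zero in $\cY$. Otherwise it vanishes on an open piece of a hyperplane. At a generic point $y$ of that piece, $\pi M(y)$, $s_u(p)(y)$ and $s_u(q)(y)$ are nonzero. This $y$ is good because $\pi M$ has rank at least three. Lemma~\ref{lem:ties} then gives $f(p,\cdot)=f(q,\cdot)$, and so $\delta=0$, a contradiction. Thus in
\[
\beta(q,y)\hf(q,y)-\beta(p,y)\hf(p,y)=\delta(y)\,e
\]
all three coefficients have constant sign on $\cY$. This is the slide condition, for either kind of center.

\emph{Case 2: the $\cY$-player is bent.}
Generically $\hf_u=\mu\hf+\kappa e$. For generic $(x,y,y')$, the vectors $\hf(x,y)$, $\hf(x,y')$, $e$ are independent. Apply Lemma~\ref{lem:chain}(2), with the players exchanged, to a functional taking the values $0,0,1$ on them. It gives $\kappa(x,y)\kappa(x,y')\ge0$. In the finite case set $h:=\|f\|^2$, so that $h_u=-2\kappa h$. In the other case set $h:=\ip{f}{z}$, so that $h_u=\kappa\|z\|^2$. In both cases, by continuity,
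\[
h_u(x,y)\,h_u(x,y')\ge0\quad\text{for all }x,y,y'.
\]
Fix generic $p,q$, and cut $[p,q]$ at the zeros of $h_u(\cdot,y_0)$ for one generic $y_0$. For all generic $y$, the function $h(\cdot,y)$ is strictly monotone on each piece, in a direction independent of $y$.

Next define a coordinate $g(\cdot,y)$ on the line containing $f(\cX,y)$. For a center at infinity, take $g:=h$. In the finite case take $g(x,y):=\ip{f(x,y)}{f(p,y)}$, so that $g^2=h\cdot h(p,y)$. For generic $y$, this function is positive at $p$ and has no zero inside a piece. Its order of vanishing at each cut point is the same for all generic $y$. So its sign on each piece is independent of the generic $y$. In both cases, then, $g(\cdot,y)$ is strictly monotone on each piece, in a direction independent of the generic $y$.

Take generic $y,y'$. On the $j$th maximal interval of monotonicity, $g(\cdot,y')=\phi_j(g(\cdot,y))$ for a continuous increasing function $\phi_j$. By Lemma~\ref{lem:ties}, any two $\phi_j$ agree on their common domain, except possibly at $0$ and at the finitely many critical values of $g(\cdot,y)$. The domains of consecutive $\phi_j$ overlap in a nondegenerate interval. By induction, the $\phi_j$ glue to a single increasing function. Hence $g(q,y)-g(p,y)$ has the same sign for all generic $y$. In the finite case, the signs of $g(p,y)$ and $g(q,y)$ are fixed as well. This is the slide condition.
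\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sufficiency is Proposition~\ref{prop:sufficient}. For necessity, Proposition~\ref{prop:skew} applies if some quadrilateral is skew. Otherwise Proposition~\ref{prop:contest} or Proposition~\ref{prop:slide} applies.
\end{proof}

\section{Approachability Games.}
\label{sec:approach}

Fix a convex subgame. Strategies $\mfg$ and $\mfh$ for the two players map the past actions to a next action. Let $\phi_t:=t^{-1}\sum_{i\le t}f(x_i,y_i)$, and let $S_\epsilon$ be the $\epsilon$-neighborhood of $S\subseteq\R^d$. Following Telgarsky~\cite{telgarsky}, the set $S$ is
\begin{align*}
\text{\emph{approachable} when}\quad&\exists\mfg\ \ \forall\epsilon>0\ \ \exists T\ \ \forall\mfh\ \ \forall t\ge T:\quad\phi_t\in S_\epsilon,\\
\text{\emph{avoidable} when}\quad&\exists\mfh\ \ \exists\epsilon>0\ \ \forall T\ \ \forall\mfg\ \ \exists t\ge T:\quad\phi_t\notin S_\epsilon.
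\end{align*}
In each definition the successful player commits first. It is proved in \cite[Section 4.3]{telgarsky} that if the payoff is bounded and every $\ip{f}{\lambda}$ has a saddle point, then every set is approachable or avoidable. The classification shows how far that theorem reaches.

\begin{theorem}
\label{thm:approach}
Let $f$ be real-analytic and not planar. The following are equivalent.
\begin{enumerate}
\item In every convex subgame, every set is approachable or avoidable.
\item In every convex subgame, every halfspace is approachable or avoidable.
\item $f$ is a ratio game, a contest, a hybrid, or a slide.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} and the result just quoted give $(3)\Rightarrow(1)$, and $(1)\Rightarrow(2)$ is trivial. If (3) fails, then by Theorem~\ref{thm:main} some convex subgame has $\max\min F<c<\min\max F$. As observed in \cite{telgarsky}, the halfspace $S=\{z:\ip{z}{\lambda}\le c\}$ is then a counterexample. Given $\mfg$, the opponent can predict each action and keep $F$ at least $\min\max F$, so $S$ is not approachable. Given $\mfh$, the first player can likewise keep every payoff in $S$, so $S$ is not avoidable.
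\end{proof}

\section{Randomized Games.}
\label{sec:random}

Telgarsky~\cite[Section 5]{telgarsky} describes randomization as a way of embedding a game into one with minimax structure. For nondegenerate games it is the only analytic way to do so hereditarily. Let $\Delta_k$ be the probability simplex with vertices $\mathbf e_1,\dots,\mathbf e_k$; neighborhoods are taken in its affine hull.

\begin{theorem}
\label{thm:mixed}
Let $(z_{ij})$ be a $k\times l$ table of points of $\R^d$ with a noncollinear row, a noncollinear column, and an affinely independent $2\times2$ subtable. Let $f$ be analytic on a neighborhood of $\Delta_k\times\Delta_l$, with $f(\mathbf e_i,\mathbf e_j)=z_{ij}$. Then every convex subgame of $\Delta_k\times\Delta_l$ has the minimax property iff there are weights $w_{ij}>0$ with
\[
f(x,y)=\frac{\sum_{i,j}w_{ij}\,x_iy_j\,z_{ij}}{\sum_{i,j}w_{ij}\,x_iy_j}\qquad\text{on }\Delta_k\times\Delta_l.
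\]
\end{theorem}

This is the expected payoff when the players draw $i$ and $j$ independently, the pair is accepted with probability proportional to $w_{ij}$, and rejected pairs are redrawn.

\begin{proof}
Sufficiency follows from Sion's theorem. For necessity, restrict $f$ to the interiors of the simplices. By continuity, this restriction has a skew quadrilateral and no collinear player. By Proposition~\ref{prop:skew} it is a ratio game. Neither $\xi$ nor $\eta$ is real-valued, since that would make a player collinear. So $(B,\beta)=\beta\hf$ with $B,\beta$ biaffine. This identity extends to a product of open convex neighborhoods of the simplices. There $\beta>0$, by the positivity argument in Lemma~\ref{lem:ratio}. Set $w_{ij}:=\beta(\mathbf e_i,\mathbf e_j)$ and expand by biaffinity.
\end{proof}

Analyticity was used to spread the effect of one skew quadrilateral over the whole game. When all quadrilaterals are skew, as they are for the joint law $f(x,y)=(x_iy_j)_{i,j}$, one derivative suffices. The proof uses a theorem of P\'ales~\cite[Theorem 2]{pales}. It states that if a map $g$ on a convex set has noncollinear range, and sends every open segment $(p,q)$ into $(g(p),g(q))$, then $g$ is an affine map divided by a positive affine function.

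\begin{theorem}
\label{thm:c1}
Let $m,n\ge2$, let $f:\cX\times\cY\to\R^d$ be $C^1$, and suppose the quadrilateral on $p,q,r,s$ is skew whenever $p\neq q$ and $r\neq s$. Then $f$ has the hereditary minimax property iff $f=B/\beta$ with $B,\beta$ biaffine and $\beta>0$.
\end{theorem}

\begin{proof}
Only necessity needs proof. The hypothesis makes each $f(\cdot,y)$ and each $f(x,\cdot)$ injective.

Suppose some $F(\cdot,y)$ is not quasiconvex. By Sard's theorem in one variable, there are $p,q,c$ such that, with $u:=q-p$,
\[
F(p,y)=F(q,y)=c,\qquad F(\cdot,y)>c\text{ on }(p,q),\qquad F_u(p,y)>0>F_u(q,y).
\]
This configuration persists under small changes of $(\lambda,p,q,y)$ which keep $F(p,y)=F(q,y)$. Either endpoint can be adjusted to restore that equality. By injectivity, $\nabla_yF(x,y)\neq0$ for a dense open set of $(\lambda,x,y)$. After two perturbations, then, $\nabla_yF$ is nonzero at both endpoints.

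Write $F-c=\Lambda_0\hf$. For $(\Lambda,y')$ near $(\Lambda_0,y)$, let $p+\sigma u$ and $q+\tau u$ be the zeros of $\Lambda\hf(\cdot,y')$ near $p$ and $q$. The functions $\sigma,\tau$ are $C^1$ in $(\Lambda,y')$, with nonzero gradients in $y'$. Lemma~\ref{lem:wall} makes these gradients parallel. So on a smaller neighborhood, $\tau$ is a function of $(\Lambda,\sigma)$ alone. Since $n\ge2$, there is $s\ne y$ close to $y$ with $\sigma(\Lambda_0,s)=0$. Consequently every $\Lambda$ near $\Lambda_0$ which vanishes on $\hf(p,y)$, $\hf(p,s)$, $\hf(q,y)$ also vanishes on $\hf(q,s)$. This quadrilateral is therefore flat, a contradiction.

Thus every $F(\cdot,y)$ is quasiconvex. By separation and injectivity, $f(\cdot,y)$ sends each open segment into the open segment between the images of its endpoints. Its range is not collinear, because it is continuous and injective and $m\ge2$. The same holds for each $f(x,\cdot)$.

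By P\'ales's theorem there are affine maps $N(x)$ with $N(x)(y)$ a positive multiple of $\hf(x,y)$. Normalize them by $N(x)(y_1)=\hf(x,y_1)$. For $x\in(p,q)$, the argument following \eqref{eq:combination} gives $N(x)=\mu N(p)+\nu N(q)$. Evaluation at $y_1$ shows that $\mu,\nu>0$, that $\mu+\nu=1$, and that $N$ has noncollinear range. By P\'ales's theorem again, a positive multiple of $N(x)$ is affine in $x$. This multiple is the required $(B,\beta)$.
\end{proof}

\begin{remark}
No classification is claimed for merely continuous payoffs. One would have to take account of a question of Mihalik and Wieczorek (see Pach and Rogers~\cite{pach}), which asks for a noncollinear plane curve $\gamma$ sending every interval onto a convex set. For any such curve, the game $(\gamma(x),y,y\gamma(x))$ has the hereditary minimax property, a bent player, and a skew quadrilateral.
\end{remark}

\appendix

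\section{Examples.}

None of the four families can be omitted. Each of the following games is nonplanar and lies in exactly one family.
\begin{itemize}
\item The ratio game $(x,y,xy)$ has skew quadrilaterals. The other families have none.

\item In the contest $(x,y,x^2+y^2)$ both players are bent. Each other family has a straight player.

\item The hybrid $(x_2,\,x_1y,\,x_1y^2)$ has a bent player and no collinear player, so it is neither a ratio game nor a slide. Its second coordinate contains matching pennies, which the proof of Proposition~\ref{prop:sufficient} excludes in a contest.

\item The slide $(y,\,y^2,\,x^3+xy^2)$ has a bent player, so it is not a ratio game. In a contest or hybrid, for generic $r,s$, the lines through $f(x,r)$ and $f(x,s)$ are projectively concurrent as $x$ varies. Here that would require an affine relation between $x^3+xr^2$ and $x^3+xs^2$, and none exists when $r^2\neq s^2$.
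\end{itemize}

Nonplanarity cannot be omitted either. Let $f:(-1,1)^2\to\R^2$ have Jacobian within less than $1/2$ of the identity in every entry. If $|\lambda_1|\ge|\lambda_2|$, then $F$ is monotone in $x$, in the same direction for all $y$. Otherwise the same holds with the variables exchanged. So in every convex subgame some player has a dominant action, and $f$ has the hereditary minimax property.

One such game is
\[
f(x,y)=\big(x+\epsilon(y^2+x^2y),\ y+\epsilon x^2\big),\qquad\epsilon=1/10.
\]
Both players are bent, so the only family it could belong to is the contests. In a contest, the tangent lines to the curves $f(x,\cdot)$ at a generic $y$ all pass through $\hat b'(y)$. By a limit, the tangent lines at $y=0$ would be concurrent. But their homogeneous coordinates are $(-1,\ \epsilon x^2,\ x-\epsilon^2x^4)$, and these three functions are linearly independent.

\section{Geometric Facts.}
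\label{sec:geometry}

The following local form of the fundamental theorem of projective geometry is classical in substance. A proof is included because, unlike in P\'ales~\cite{pales}, the map is not assumed to preserve betweenness.

\begin{lemma}
\label{lem:straight}
Let $g$ be an analytic map from an open convex set $U$ to a finite-dimensional space.
\begin{enumerate}
\item If $g$ is not constant, and $A=\beta g$ with $(A,\beta)$ affine and not identically zero, then $\beta$ has no zero in $U$.
\item If $g$ is straight and not collinear, then $g=A/\beta$ with $A,\beta$ affine and $\beta>0$. In an analytic family of such maps, $(A,\beta)$ can be chosen locally analytic in the parameter.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Since $\beta\not\equiv0$, a zero in $U$ would make $\beta$ and $A$ vanish on a piece of a hyperplane. Then $A$ would be a constant vector times $\beta$, and $g$ would be constant.

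(2) First, $Dg$ has rank at least two somewhere. Otherwise, near a point of rank one, the image of $g$ is an arc covered by the image of one segment. Then $g$ is collinear near that point, and hence everywhere.

Work on a ball where two coordinates $g^1,g^2$ have independent differentials. Straightness says that $D^2g(u,u)$ and $Dg(u)$ are dependent for every $u$. In particular, as polynomials in $u$,
\[
D^2g^1(u,u)\,Dg^2(u)=D^2g^2(u,u)\,Dg^1(u).
\]
So $Dg^1$ divides $D^2g^1$. It follows that $D^2g(u,u)=2\theta(u)Dg(u)$ for an analytic one-form $\theta$; in coordinates,
\[
\partial_i\partial_jg=\theta_i\,\partial_jg+\theta_j\,\partial_ig .
\]
Set $S_{ik}:=\partial_k\theta_i-\theta_i\theta_k$. Differentiating once more shows that
\[
S(u,w)\,Dg(u')+S(u',w)\,Dg(u)
\]
differs from $D^3g(u,u',w)$ by a symmetric tensor, so it is symmetric. Compare its values at $(u,u,w)$ and $(u,w,u)$, with $Dg(u)$ and $Dg(w)$ independent. This gives $2S(u,w)=S(w,u)$, and symmetrically $2S(w,u)=S(u,w)$. Such pairs are dense, so $S=0$.

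Hence $\theta$ is closed; write $\theta=-d\log\beta$. Then $\partial_i\partial_k\beta=-S_{ik}\beta=0$, and $\partial_i\partial_j(\beta g)=0$. So $\beta$ and $A:=\beta g$ are affine on the ball. The identity $A=\beta g$ extends to $U$ by analyticity, and (1) gives $\beta>0$. Normalized at a point $x_0$ of the ball, $\beta(x)=1-\theta_{x_0}(x-x_0)$. This is determined analytically by $Dg(x_0)$ and $D^2g(x_0)$, which proves the claim about parameters.
\end{proof}

\end{document}
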